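# THE BIT COMPLEXITY OF DELTA-WYE REDUCTION ON TWO-TERMINAL PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

The Feo–Provan algorithm finds the resistance between two terminals of a planar network by a quadratic number of local transformations, whose order is left free. We show that in exact rational arithmetic the order decides whether the algorithm is polynomial. On a family of simple plane graphs with resistances 1, 3 and 66, some orders produce numbers with exponentially many bits, even when series and parallel reductions are never postponed. On the other hand, every connected two-terminal plane graph has an order, computable in quadratic time from the graph alone, that keeps all numbers of polynomial size for all positive rational resistances.

---

Let $G=(V,E)$ be a connected plane graph, possibly with loops and parallel edges. It has distinct terminals $s$ and $t$ and a positive rational resistance on each edge. We call the vertices and faces of $G$ its *cells*. The *radial graph* $Q$ has a node for each cell and an arc for each corner at which a vertex meets a face. The faces of $Q$ are quadrilaterals, one for each edge of $G$. The *depth* $d(x)$ of a cell is its distance from $s$ in $Q$. The *level* of an edge is one more than the least depth on its quadrilateral.

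These levels are the labels of Feo and Provan (1993). Their delta-wye reduction (**DWR**) algorithm repeatedly chooses one of the following *positive transformations*. Each removes one cell, called its *center*.

**P1:** delete the loop that bounds a face of degree 1;

**P2:** delete a vertex of degree 1 other than $s$, with its edge (if the vertex is $t$, its neighbor becomes $t$ and the resistance is added to a running total);

**P3:** combine in series the two edges at a nonterminal vertex of degree 2;

**P4:** combine in parallel the two edges of a face of degree 2;

**P5:** replace a triangular face with levels $y,y+1,y+1$ by a wye;

**P6:** replace a nonterminal vertex of degree 3 with levels $y,y+1,y+1$ by a delta.

Resistances are updated by the classical formulas. Each transformation lowers the sum of the levels, so there are $O(|E|^2)$ of them. When only $s$ remains, the running total is the resistance between the terminals.

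That two-terminal planar graphs can be reduced by transformations of this kind was proved by Epifanov (1966), and more simply by Truemper (1989). Colbourn, Provan and Vertigan (1995) applied the method to exact enumeration. Song (2001) studied the implementation of **DWR** and showed that it can take quadratically many steps. Gitler (1991) proposed always choosing the deepest positive transformation. Chang and Erickson (2017) survey this work and prove that $\Omega(|V|^{3/2})$ facial transformations can be necessary.

These bounds count transformations. They say nothing about the numbers, whose length could be multiplied by a constant at every step. For Gaussian elimination the corresponding question was settled by Edmonds (1967): every intermediate entry is a ratio of minors of the input. That argument does not carry over, because **P5** creates vertices that were not in the input.

We know of no earlier treatment of this question. The closest results recover the conductances of a *reduced* network in a disk from its boundary response (Curtis, Ingerman and Morrow 1998, Kenyon and Wilson 2017, George 2023). The networks met during a reduction are generally not reduced, and their response does not determine them.

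This paper answers the question in two parts. Section 1 gives an order of positive transformations that makes **DWR** strongly polynomial. Section 2 shows that other orders produce numbers of $2^{\Omega(|V|)}$ bits. This can happen when **P1–P4** always have priority, and also under Gitler's rule with unfavorable tie-breaking.

## 1. A STRONGLY POLYNOMIAL ORDER OF TRANSFORMATIONS

The order is outlined in Figure 1, and its terms are defined below.

> **Input:** Connected plane graph $G$ with terminals $s$ and $t$.
>
> **Step 1:** {Cut} Cut $Q$ along a shortest path from $s$ to $t$, obtaining a slice.
>
> **Step 2:** {Flatten} Convert the slice to a staircase by the recursion of Lemma 5.
>
> **Step 3:** {Unwind} While an edge remains, delete the letter of highest index, move the letters that follow it to the front, and straighten the resulting word.

**Figure 1.** The ordered **DWR** algorithm.

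The *size* of a rational number or matrix is its binary encoding length. The size of a subspace is the least size of a basis. The following have size polynomial in the total size of their data: a product of matrices, an inverse, a sum or intersection of subspaces, and a coordinate projection of the solution space of a linear system (Schrijver 1986, Chapter 3). We must take care to use these facts only a bounded number of times in succession. Let $\ell$ be the size of the input network.

A *slice* of height $h$ is a connected plane graph whose bounded faces are quadrilaterals and whose outer boundary consists of two shortest paths of length $h$ from $s$ to a node called the *apex*. These *left* and *right sides* may share nodes and arcs. Any shortest path from $s$ to the apex divides a slice into two slices. Decomposition into slices comes from map enumeration (Bouttier and Guitter 2012).

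Our slices are cut out of $Q$, and distance from $s$ in them equals depth. Their interior nodes are nonterminal cells whose quadrilaterals all lie in the slice. A transformation centered at an interior node is therefore a transformation of $G$.

A *word* of height $h$ is a sequence of *letters* $\sigma_i(a)$, with *index* $1\le i\le h-1$ and *parameter* $a>0$. It describes a slice as follows. Begin with a path from $s$ whose nodes occupy positions $0,\dots,h$. The letter $\sigma_i(a)$ attaches a quadrilateral to the current right side along positions $i-1,i,i+1$, and its fourth corner takes over position $i$. This quadrilateral is an edge of level $i$. The parameter $a$ is its resistance if $i$ is even and its conductance if $i$ is odd.

The size of a word is its height plus the sizes of its parameters. A word can also be read at a greater height, by extending both sides along common arcs.

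An *equilibrium* on a slice is a function $\varphi$ on its nodes such that
$$\varphi(u)-\varphi(v)=r\,(\varphi(g)-\varphi(f)) \tag{1}$$
for each edge of resistance $r$ directed from $u$ to $v$, with face $f$ on its left and $g$ on its right. This is Ohm's law, with the current written as a difference of face values.

Draw depth upward, and list the values on a side as a row vector $(\varphi_0,\dots,\varphi_h)$. By (1), crossing $\sigma_i(a)$ from left to right has the effect
$$\varphi_i\leftarrow\varphi_i+(-1)^i a\,(\varphi_{i+1}-\varphi_{i-1}). \tag{2}$$
Thus each letter is an invertible matrix that fixes the all-ones vector $\mathbf 1$. The *matrix* $M$ of a word is the product of its letters. The boundary values of its equilibria are exactly the pairs $(\varphi,\varphi M)$.

Letters whose indices differ by at least 2 commute, and exchanging them does not change the slice. Direct multiplication shows that the following replacements also preserve $M$:
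$$\sigma_i(a)\sigma_i(c)\ \to\ \sigma_i(a+c), \tag{3}$$
$$\sigma_i(a)\sigma_{i-1}(b)\sigma_i(c)\ \to\ \sigma_{i-1}(bc/\delta)\,\sigma_i(\delta)\,\sigma_{i-1}(ab/\delta),\qquad \delta=a+c+abc. \tag{4}$$
These are the relations of the electrical Lie group of Lam and Pylyavskyy (2015). Rule (3) is **P3** or **P4**. Rule (4), *in the direction shown*, is **P5** or **P6**. To *straighten* a word is to apply (3) and (4), with commutations, in any order until neither is possible.

A *staircase* is a word $\rho_1\rho_2\cdots\rho_{h-1}$ in which each *run* $\rho_j$ is empty or has the form $\sigma_j\sigma_{j-1}\cdots\sigma_m$. This is the normal form familiar from Hecke algebras (Jones 1987).

**Lemma 1.** *Straightening ends in a staircase, up to commutation, and preserves the set of indices that occur.*

**Proof.** Both rules lower the sum of the indices and preserve their set. In the final word, any two letters $\sigma_i$ have a $\sigma_{i+1}$ between them. Otherwise, take two consecutive letters $\sigma_i$ that violate this, with $i$ least. By minimality at most one $\sigma_{i-1}$ lies between them, so (3) or (4) applies after commutation.

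Hence the highest index $j$ occurs once. At most one $\sigma_{j-1}$ lies to its right, at most one $\sigma_{j-2}$ lies to the right of that, and so on. Select these letters for as long as they exist. Any unselected letter to the right of the selected $\sigma_i$ has index at most $i-2$. The selected letters can therefore be moved to the right end, where they form $\rho_j$. Induction applies to the remaining prefix. ∎

We control the parameters through the subspaces
$$U_i=\{\varphi:\varphi_0=\dots=\varphi_i=0\},\qquad L_i=\{\varphi:\varphi_i=\dots=\varphi_h=0\},$$
where $U_{-1}$ and $L_{h+1}$ are the whole space. By (2), a letter $\sigma_j(a)$ preserves $U_i$ and $L_i$ if $j\ne i$, and preserves neither if $j=i$.

**Lemma 2.** *If $P$ is invertible and $\mathbf 1P=\mathbf 1$, then $P$ has size polynomial in the total size of the subspaces $U_iP$ and $L_iP$.*

**Proof.** Row $i$ of $P$ spans $U_{i-1}P\cap L_{i+1}P$. The rows are independent and sum to $\mathbf 1$, so one nonsingular linear system determines their scale factors. ∎

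The next lemma is where positivity matters. Attaching subspaces to the cells of a braid word is standard (see Casals et al. 2022). The point here is that positive transformations never alternate sums with intersections.

**Lemma 3.** *Every parameter that arises in straightening a word, in any order, has size polynomial in the size of the initial word.*

**Proof.** Let $x$ be a cell of depth $i$, and let $P$ be the matrix of a prefix whose right side contains $x$. Put $U(x)=U_iP^{-1}$ and $L(x)=L_iP^{-1}$. Two such prefixes differ by letters of index other than $i$, so these subspaces depend only on $x$. Commutations and the rules preserve the matrix of the factor they replace. They therefore preserve $U(x)$ and $L(x)$ for every surviving cell.

Only (4) creates a cell. This cell $x$ has depth $i-1$ and lies below the two old cells $x'$ and $x''$ on either side of the new $\sigma_i$. Now $U(x')$ and $U(x'')$ are distinct hyperplanes of $U(x)$, while $L(x)$ is a hyperplane of each of the distinct spaces $L(x')$ and $L(x'')$. Hence
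$$U(x)=U(x')+U(x''),\qquad L(x)=L(x')\cap L(x'').$$

By induction, every $U(x)$ is a sum, and every $L(x)$ an intersection, of subspaces belonging to cells of the *initial* word. They thus have polynomial size, however many steps have been taken. By Lemma 2, so does $P^{-1}$ for every prefix of every intermediate word. Each letter is the quotient of two consecutive prefixes. ∎

The following lemma is a coarse form of the recovery results cited earlier, in the spirit of Berenstein, Fomin and Zelevinsky (1996).

**Lemma 4.** *The parameters of a staircase have size polynomial in the size of its matrix $M$.*

**Proof.** Place wires at positions $0,\dots,h$, and let $\sigma_i$ exchange the wires at positions $i$ and $i+1$. Each run takes a previously untouched wire downward, so no two wires cross twice.

We claim that there is a basis $(f_\alpha)$, indexed by the wires, such that for every prefix $P$ the space $U_iP^{-1}$ is spanned by the vectors of the wires then above position $i$. Start with the standard basis and proceed letter by letter. Suppose that $\sigma_i$ exchanges a wire $\alpha$ with the wire $\beta$ above it. Only the $i$th subspace changes. Its new value is spanned by the vectors above position $i+1$ and some $f_\alpha+\lambda f_\beta$. Replace $f_\alpha$ by this vector. No earlier span changes, since $\beta$ has been above $\alpha$ until now. This proves the claim.

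If $\alpha$ starts at position $p$ and ends at $p'$, put $Z_\alpha=U_{p-1}\cap U_{p'-1}M^{-1}$. This space is spanned by $f_\alpha$ and the vectors of the wires above $\alpha$ at both ends. Those wires are above $\alpha$ throughout. Each $U_iP^{-1}$ is therefore a sum of spaces $Z_\alpha$, and has size polynomial in that of $M$.

Reversing the order of the positions gives the same conclusion for $L_iP^{-1}$. Lemma 2 now bounds all prefixes, and hence all letters. ∎

The transformations used below preserve the depths of surviving cells. Indeed, depths still differ by one along each arc, and every cell except $s$ still has a lower neighbor.

**Lemma 5.** *Each slice $S$ cut from $Q$ can be converted to a staircase by positive transformations centered at interior nodes. All resistances that arise have size bounded by one polynomial in $\ell$.*

**Proof.** We use induction on the number of quadrilaterals. A slice with none is the empty word. If the two sides share their last arc, remove it and lower the height.

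Otherwise let $y$ be the apex, let $x_0y$ be the last arc of the left side, and let $e$ be the quadrilateral to its right. Its corners, in order, are $y,x_0,x_1,x_2$. Since $d(y)=h$ and $d(x_0)=h-1$, there are three cases.

*Case 1: $d(x_1)=h-2$ and $d(x_2)=h-1$.* Take a shortest path from $s$ to $x_1$ and continue it to $y$ along each side of $e$. This writes $S$ as $S_1\,\sigma_{h-1}\,S_2$, where the letter is $e$ and $S_1,S_2$ are smaller slices. Convert these to staircases and straighten the resulting word.

*Case 2: $d(x_1)=h$ and $d(x_2)=h+1$.* The node $x_2$ is interior, since its depth exceeds $h$. Slit $S$ along the arc $yx_2$ of $e$. The result is a slice of height $h+1$ with apex $x_2$. It has the form $\sigma_hS_1$, where the letter is $e$. Convert $S_1$ and straighten.

The resulting staircase contains $\sigma_h$ exactly once. When the slit is closed, $x_2$ therefore has degree 1. Apply **P1** or **P2** at $x_2$. This deletes $\sigma_h$ and leaves a word of height $h$, which we straighten.

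*Case 3: $d(x_1)=h$ and $d(x_2)=h-1$.* Divide $S$ along a shortest path that ends with the arc $x_2y$ of $e$, and call the right part $S_2$. In the left part, the corner of $e$ fills the whole angle at $y$, so $x_1\ne y$. Removing $y$ from that part leaves a slice $S_1$ with apex $x_1$. The node $x_1$ is interior to $S$. Convert $S_1$ and $S_2$.

If the staircase for $S_1$ has no $\sigma_{h-1}$, then $x_1$ has degree 1, and **P1** or **P2** deletes $e$. Otherwise it has exactly one, and $x_1$ has degree 2. Then **P3** or **P4** combines that letter with $e$ into a letter $\sigma_{h-1}$ whose top corner is $y$. In either event the left part is now a word with apex $y$. Append the staircase for $S_2$ and straighten.

It remains to bound the sizes. Every transformation used preserves the boundary values of the equilibria on $S$. We have seen this for (3) and (4), and the others simply eliminate the value at the center from (1). So if $M$ is the matrix of the final staircase, the set of pairs $(\varphi,\varphi M)$ is a projection of the solution space of (1) on the *original* slice. By Lemma 4, every staircase returned by the recursion has size at most one fixed polynomial in $\ell$, whatever the depth of the recursion.

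Each case starts from at most two such staircases and one original edge. It performs at most two straightenings and one further reduction. Lemma 3 bounds all the numbers that arise in between. ∎

**Theorem 1.** *For every connected two-terminal plane graph with positive rational resistances, the algorithm of Figure 1 reduces the graph to a single vertex by positive transformations. Every resistance that arises has size polynomial in $\ell$.*

**Proof.** Let $d(t)=k+1$. By Lemma 5, Step 2 produces a staircase $W_k$ of height $k+1$ using numbers of polynomial size. The current graph is the *closure* of $W_k$, obtained by gluing its sides into a *seam*. The sides made in Step 1 meet only at their ends, and no transformation identifies two nodes. Hence every index $1,\dots,k$ occurs in $W_k$.

Step 3 runs through stages $j=k,\dots,1$. At stage $j$ the graph is the closure of a staircase $W_j$ of height $j+1$ that contains every index $1,\dots,j$. The terminal $t$ is the apex if $j$ is odd, and is the node of depth $j$ on the seam if $j$ is even.

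Write $W_j=W_j'\rho_j$, where the last run is $\rho_j=\tau_j\rho_j'$ and $\tau_j$ is the only letter of index $j$. The apex has degree 1, so **P1** or **P2** deletes $\tau_j$. If the apex is $t$, then $t$ moves to the bottom corner of $\tau_j$. Take the new seam at the place where $\tau_j$ stood. It contains $t$ as required, and the graph is now the closure of $\rho_j'W_j'$. Straightening this word gives $W_{j-1}$ and uses no center on the seam. After stage 1 only $s$ remains.

By Lemmas 3 and 4, it suffices to bound the matrices of all the $W_j$ by one polynomial. We do this by identifying Step 3 with a Krylov process. Read every word at height $k+1$, identify it with its matrix, and put
$$N_j=\tau_{j+1}\cdots\tau_kW_j .$$
Since $\rho_j'$ commutes with $\tau_{j+1},\dots,\tau_k$,
$$\rho_jN_j\rho_j^{-1}=\tau_j\tau_{j+1}\cdots\tau_k\,\rho_j'W_j'=N_{j-1}. \tag{5}$$
The matrix $N=N_{k-1}$ has polynomial size, being a product of the letters of $W_k$. With $C=\rho_1\cdots\rho_{k-1}$, equation (5) gives
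$$CN=N_0C,\qquad N_0=\tau_1\tau_2\cdots\tau_k .$$
The letters of $C$ have index less than $k$. So $C$ fixes the vector $\varepsilon=(0,\dots,0,1)$ and leaves coordinates $k$ and $k+1$ of every vector unchanged.

By (2), for $0\le m\le k$ the first nonzero coordinate of $\varepsilon N_0^m$ is at position $k+1-m$. Thus $U_i$ is spanned by these vectors with $m\le k-i$. Applying $C$ gives
$$U_iC=\operatorname{span}\{\varepsilon N^m:0\le m\le k-i\}\qquad(0\le i\le k).$$

Likewise, if the last nonzero coordinate of $\varphi$ is at position $p<k$, then that of $\varphi N_0^{-1}$ is at $p+1$. Thus $\varphi\in L_i$ exactly when $\varphi_{k+1}=0$ and $(\varphi N_0^{-m})_k=0$ for $0\le m\le k-i$. Applying $C$ gives
$$L_iC=\{\psi:\psi_{k+1}=0,\ (\psi N^{-m})_k=0\text{ for }0\le m\le k-i\}\qquad(1\le i\le k+1).$$

These subspaces have polynomial size, so $C$ does too, by Lemma 2. Although its runs come from different stages, $C$ is itself a staircase. Lemma 4 therefore bounds all its letters, including $\tau_1,\dots,\tau_{k-1}$. Then (5) bounds every $N_j$, and hence every $W_j=(\tau_{j+1}\cdots\tau_k)^{-1}N_j$. Finally, the running total is a sum of at most $k$ resistances of polynomial size. ∎

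**Corollary 1.** *The order in Theorem 1 depends only on the plane graph and its terminals, and can be found in time $O(|E|^2)$. With this order,* **DWR** *is a strongly polynomial algorithm for the resistance between $s$ and $t$.*

**Proof.** No choice depends on a resistance. There are $O(|E|)$ recursive calls and stages. Each needs $O(|E|)$ time to find its paths and list the available centers. Each of the $O(|E|^2)$ transformations affects a bounded number of cells, so the list is updated in constant time. ∎

## 2. AN ORDER THAT PRODUCES EXPONENTIALLY LONG NUMBERS

Lemma 3 applies as long as the transformations stay between two fixed sides. The example below works all the way around each of a sequence of nested cycles. In each round, one resistance is replaced by a rational function of itself of degree two.

Take nested 4-cycles $a_ib_ic_id_i$ for $0\le i\le k$, with cycle 0 innermost. For $i<k$, join $a_i$ to $d_{i+1}$, and join each of $b_i,c_i,d_i$ to $a_{i+1}$. Put $s$ outside and join it to the four vertices of cycle $k$. Let $t=c_k$. Subdivide $d_0a_0$ by a vertex $z_0$. The edges $d_ia_i$ with $i\ge1$ have resistance 66, and all other edges have resistance 1.

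The edges of cycle $i$ have level $K=2(k-i+1)$. The edges joining it to cycle $i+1$ have level $K-1$.

At the start of *round $i$*, for $0\le i<k$, nothing remains inside cycle $i$. Its edge $d_ia_i$ has become a path $d_iz_ia_i$, with resistance $2-q_i$ on $d_iz_i$ and $q_i$ on $z_ia_i$. All other remaining edges have their original resistances. Initially $q_0=1$.

Drop the subscript $i$, write $A=a_{i+1}$ and $D=d_{i+1}$, and put
$$B=2q+1,\quad N=69q+1,\quad R=71q+3,\quad H=5-2q,\quad J=7-3q,$$
$$T=NH+J(R+66q)=-549q^2+1293q+26 .$$
Table I describes the round. It lists only the resistances needed later, and names each by its edge.

**Table I.** One round of transformations.

| Step | Transformations | Resulting resistances |
|---|---|---|
| 1 | **P6** at $a$ | $zb=zD=B$, $\ bD=B/q$ |
| 2 | **P5** on $bDA$, creating $u$ | $bu=B/N$, $\ uA=66q/N$ |
| 3 | **P6** at $b$ | $zc=R$, $\ cu=R/N$ |
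| 4 | **P6** at $d$; **P4** on $zc$; **P4** on $cA$ | $zA=H$, $\ zc=RH/(R+H)$, $\ cA=H/J$ |
| 5 | **P5** on $cuA$, creating $v$; **P3** at $c$ | $vA=66qH/T$, $\ zv=RH/T+RH/(R+H)$ |
| 6 | **P5** on $zvA$, creating $z'$; **P3** at $v$ | $z'A=q'$ |
| 7 | **P5** on $zDu$, creating $w$; **P3** at $z$; **P3** at $u$; **P4** on $wz'$; **P3** at $w$ | $Dz'=2-q'$ |

**Lemma 6.** *The transformations in Table I are positive. They lead to the start of round $i+1$, with $z_{i+1}=z'$ and*
$$q_{i+1}=\frac{33\,q_i\,(69q_i+8)}{19215\,q_i^2+1929\,q_i+31}. \tag{6}$$

**Proof.** Each **P6** acts on two edges of the inner cycle and one edge leading outward, with levels $K,K,K-1$. Each **P5** acts on a face with one edge on the outer cycle and two edges leading inward, with levels $K-2,K-1,K-1$. All are therefore positive.

The entries for Steps 1–5 follow from the usual formulas. The sum of pairwise products in the wye is $B$ in Step 1, $BR/N$ in Step 3, and $H$ in Step 4. The sum around the delta is $N/q$ in Step 2 and $T/(NJ)$ in Step 5. Step 6 gives
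$$q'=\frac{zA\cdot vA}{zA+vA+zv}=\frac{66qH}{T+66q+R+RT/(R+H)} .$$
Now $2T+66q+R=H(549q+11)$ and $R+H=69q+8$. The last denominator therefore equals
$$H\Bigl(549q+11-\frac{T}{69q+8}\Bigr),$$
and (6) follows.

It remains to check the entry for Step 7. The whole round takes place in the subnetwork formed by cycle $i$, its four outward edges, and the edge $DA$. This subnetwork meets the rest of the graph only at $D$ and $A$. The round turns it into the path $Dz'A$ and preserves its resistance between $D$ and $A$.

To compute that resistance, set the edge $DA$ aside and recall that the path $dza$ has resistance 2. The potentials $33,17,7,4,5,0$ at $D,a,b,c,d,A$ are in equilibrium and carry current 16. The required resistance is thus $(16/33+1/66)^{-1}=2$. ∎

The next proof is the usual height argument for a rational map of degree two (see Silverman 2007, Chapter 3).

**Lemma 7.** *The denominator of $q_i$, in lowest terms, has $\Omega(2^i)$ bits.*

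**Proof.** Write $q_i=m_i/n_i$ in lowest terms. By (6),
$$q_{i+1}=\frac{33m_i(69m_i+8n_i)}{19215m_i^2+1929m_in_i+31n_i^2}. \tag{7}$$
The denominator in (6) takes the values $31$ and $312543/69^2$ at the two roots of the numerator. So the two quadratic forms in (7) have a nonzero resultant, of absolute value $\kappa$. Any common divisor of their values at coprime integers divides $\kappa$. Since all terms are positive, $n_{i+1}\ge n_i^2/\kappa$.

We have $q_1=3/25$. If $3$ divides $m_i$, then the denominator in (7) is prime to 3, and the numerator has exactly one more factor 3 than $m_i$. Thus $3^i$ divides $m_i$. Since $0<q_i<2$, it follows that $n_i>3^i/2$.

Choose a fixed $i_0$ with $n_{i_0}\ge2\kappa$. From $n_{i+1}/\kappa\ge(n_i/\kappa)^2$ we obtain $n_i\ge 2^{2^{i-i_0}}$ for all $i\ge i_0$. ∎

**Theorem 2.** *For every $k\ge1$ there is a simple two-terminal plane graph with $4k+5$ vertices and resistances in $\{1,3,66\}$ on which a sequence of $O(k)$ positive transformations produces a resistance of size $\Omega(2^k)$. The sequence can be chosen to obey either one of the following rules:*

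i. **P5** *and* **P6** *are used only when the graph has no loop, no parallel edges, and no vertex of degree less than 3;*

ii. *each transformation has a center of greatest depth among the positive transformations available.*

**Proof.** Take the graph obtained after Step 1 of round 0. It is simple, and its three new edges have resistance 3. By Lemmas 6 and 7, the rounds produce the resistance $q_k$, which has the stated size. We now reorder transformations that act on disjoint sets of edges. This does not change their results.

For rule i, perform Step 1 of each later round just before Step 7 of the preceding round. This is possible because $A$ already has degree 3 after Step 6. It keeps $z'$ from ever having degree 2. The graph is then simple and has minimum degree at least 3 at the start of every step of Table I. These are the only moments at which **P5** or **P6** is used.

For rule ii, make two different changes to Table I. Perform **P6** at $d$ directly after Step 1, and postpone **P3** at $v$ until just after **P3** at $z$. The depths of the fifteen centers in a round, less $K$, are then
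$$0,\ 0,\ -1,\ 0,\ 1,\ -1,\ -1,\ 0,\ -1,\ -1,\ 0,\ -2,\ -2,\ -1,\ -2 .$$
At each of these moments, every cell deeper than the chosen center has degree at least 4, with four exceptions:

- the face $zbc$, during Steps 2 and 3;
- the vertex $c$, at the start of Step 5;
- the vertex $z$, at the start of Step 7;
- the face $wuz'$, just before **P3** at $u$.

The first and third have levels of the form $y,y,y$. The second and fourth have levels of the form $y,y,y+1$. None of them is the center of a positive transformation. ∎

## 3. EXTENSIONS AND CONCLUSIONS

The constants 3 and 66 in Theorem 2 are not essential. Replace each edge by a path of unit resistors and begin with series reductions. This gives growth $2^{\Omega(|V|)}$ under rule i on simple graphs in which every resistance is 1.

Among the three equilibrium problems treated by Feo and Provan, only the electrical one shows this behavior. Their formulas for shortest paths and maximum flows use addition, subtraction, comparison and halving. Once the data have a common denominator, each transformation adds a bounded number of bits, in any order.

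Theorem 2 concerns exact arithmetic, and the long numbers are intermediate ones. The final resistance always has polynomial size. In the example the growth is carried by the point at which $z_i$ divides a total resistance of 2, which cannot be detected from outside the cycle. The order of Section 1 avoids such growth by returning, after each bounded number of straightenings, to a staircase that is determined by its boundary behavior.

Several questions remain. We have made no attempt to minimize the polynomial in Theorem 1. Theorem 2 treats rules i and ii separately and relies on the choices they leave open, so it does not decide what happens when both are imposed or when ties are broken at random. Finally, each transformation multiplies the largest size by at most a constant. The worst case over all positive orders on simple graphs with bounded integer resistances therefore lies between $2^{\Omega(|V|)}$ and $2^{O(|V|^2)}$ bits, and we do not know its exact order.
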